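\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathbb M}
\newcommand{\EXP}{\mathbb E}
\newcommand{\PROB}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Function space valued Fr\'echet regression:\\ finite cotype characterizes distribution-free rates in Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the Fr\'echet mean for the loss $\|y-y'\|^\alpha$, $\alpha\ge1$, can be estimated at a rate that does not depend on the distribution. For separable Banach lattices, this is possible if and only if the space has finite cotype. If the lattice is $q$-concave with $q\ge\max\{2,\alpha\}$, then a convex program built from the data has expected risk at most $1+O((\ln n/n)^{1/q})$ times the minimal risk, for every distribution with a finite moment of order $\alpha$. The Fr\'echet mean need not lie in the support. Without finite cotype, no sample size allows one to improve the worst-case factor $2^\alpha$ achieved by a single observation. The rate, logarithm included, is optimal in an explicit $q$-concave lattice. The empirical Fr\'echet median can fail in a lattice of cotype $2$, and the characterization is false for general norms. The upper bound also covers functions with values in a Hadamard space. It yields a regression estimate which is consistent in expectation, under the same assumptions, for predictors in any separable metric space. For bounded responses in the explicit lattice, this estimate is minimax rate optimal over H\"older classes.
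\end{abstract}

\section{Introduction}

Let $Y$ be a random element of a separable metric space $(\Y,\rho)$, and fix $\alpha\ge1$. Put
\[
R(y)=\EXP\,\rho(Y,y)^\alpha,\qquad R^*=\inf_{y\in\Y}R(y).
\]
A minimizer of $R$ is a {\it Fr\'echet mean} \cite{frechet}, or a Fr\'echet median when $\alpha=1$. We do not assume that it exists or is unique, and we judge an estimate by its risk. The best distribution-free guarantee available from $n$ i.i.d.\ observations is
\[
\Lambda_n(\Y)=\inf_{\widehat m}\ \sup\ \frac{\EXP R(\widehat m(Y_1,\dots,Y_n))}{R^*},
\]
where the infimum is over all measurable estimates and the supremum is over all distributions with $0<R^*<\infty$. By Minkowski's inequality, the estimate $Y_1$ has expected risk at most $2^\alpha R^*$. Thus, in every space,
\begin{equation}\label{two}
1\le\Lambda_n(\Y)\le2^\alpha .
\end{equation}
The question of this paper is: for which spaces does $\Lambda_n(\Y)$ tend to $1$, and how fast?

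We answer it for spaces of functions. A {\it function lattice} is a Banach space $(E,\|\cdot\|)$ of real measurable functions on a $\sigma$-finite measure space, identified when equal a.e., such that $|x|\le|y|$ and $y\in E$ imply $x\in E$ and $\|x\|\le\|y\|$. A norm with this monotonicity is a {\it lattice norm}. The answer involves the following notion. A Banach space has {\it cotype} $q\in[2,\infty)$ if there is a constant $C$ such that
\[
\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le C\,\EXP\Big\|\sum_i\varepsilon_iy_i\Big\|
\]
for all finite sequences $(y_i)$, where the $\varepsilon_i$ are independent random signs. The infimum $q(\Y)$ of these $q$ is the {\it cotype index}, and it is $\infty$ if there is no such $q$.

\begin{example}
The spaces $L_p$, $1\le p<\infty$, have cotype $\max\{p,2\}$. The space $L_1$ is the natural one for random densities and intensities.
\end{example}

\begin{example}
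The mixed norm spaces $L_{p_1}(L_{p_2})$ with finite exponents have finite cotype. They include the time average of a spatial $L_2$ distance, the $L_2$ norm of a curve of $L_1$ distances, and Besov norms of wavelet coefficients. Orlicz spaces under the $\Delta_2$ condition are further examples.
\end{example}

\begin{example}
The Banach lattices $C[0,1]$ and $c_0$, with the supremum norm, do not have finite cotype.
\end{example}

\begin{example}\label{had}
Let $(\M,d)$ be a separable Hadamard space, that is, a complete CAT$(0)$ space. For measurable $\M$-valued maps $y,y'$, let $d(y,y')$ denote the function $s\mapsto d(y(s),y'(s))$. Given a function lattice $E$ and a reference map $o$, put
\[
E(\M)=\{y:\ d(y,o)\in E\},\qquad \rho(y,y')=\|d(y,y')\|.
\]
This describes images of diffusion tensors and curves of phylogenetic trees. For $\M=\R$ and $o=0$ one gets $E$ itself.
\end{example}

For the regression problem, $Y$ comes with a predictor $X$ in a separable metric space $\X$. The risk of a measurable $m:\X\to\Y$ is $R(m)=\EXP\rho(Y,m(X))^\alpha$, and $R^*$ then denotes the infimum over all such $m$.

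Our starting point is the work of Gy\"orfi, Humbert and Le Bars \cite{GHL}. Like Sverdrup-Thygeson \cite{ST}, they minimize the empirical risk over observed values of $Y$, called prototypes. For bounded losses, they obtain consistency in separable metric spaces and, for regression, in Banach spaces. They give no rate, and they assume that the Fr\'echet mean belongs to the support of $Y$. Such an assumption is unavoidable for estimates that return an observed value: if $Y$ is uniform on $\{\pm e_1,\dots,\pm e_K\}\subset\ell_1$, then $R(0)=1$, while every support point has risk $2^\alpha(1-1/(2K))$. The estimate of Tsir Cohen and Kontorovich \cite{CK} needs no such assumption, but it uses nets of $\Y$. For consistency of the empirical Fr\'echet mean in infinite dimensions, see Jaffe \cite{jaffe}.

Dimension-free rates are known under curvature or convexity conditions. We refer to \cite{CKP} for the Euclidean median, to \cite{schotz} for spaces of curvature bounded above, and to \cite{BLOR} for Alexandrov spaces and for uniformly convex spaces of power type $2$. For bounded data in a space with an equivalent uniformly convex norm, a rate also follows from mirror descent \cite{NY,SST}. These results do not cover spaces such as $L_2(L_1)$, or general lattice norms equivalent to the $L_1$ norm. In these spaces the expectation has no distribution-free rate in norm, and arbitrary convex Lipschitz losses cannot be learned over the unit ball. Since Beck \cite{beck}, it is known that the obstruction for sample means is the presence of copies of $\ell_1^K$. We show that for Fr\'echet means in lattices the only obstruction is the presence of copies of $\ell_\infty^K$.

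\paragraph{Contributions.}
\begin{enumerate}
\item In Section \ref{sec:mean}, we introduce a penalized Fr\'echet mean estimate. In $E(\M)$, with $E$ a $q$-concave lattice and $q\ge\max\{2,\alpha\}$, its relative excess risk is $O((\ln n/n)^{1/q})$ for every distribution with $R^*<\infty$, Theorem \ref{thm:mean}. Together with the lower bounds of Theorem \ref{thm:lower}, this gives a dichotomy for separable Banach lattices: either $\Lambda_n\to1$ at a polynomial rate, or $\Lambda_n=2^\alpha$ for all $n$, Corollary \ref{cor}.
\item We show by examples that the rate cannot be improved, that the empirical Fr\'echet mean cannot replace our estimate, and that the lattice assumption cannot be dropped, Theorem \ref{thm:ex}.
\item In Section \ref{sec:reg}, we combine the estimate with a random Voronoi partition. Under the assumptions of Theorem \ref{thm:mean}, the result is consistent in expectation, without a support or boundedness condition. For bounded responses and H\"older smoothness we give a rate, with a matching lower bound in the space of Theorem \ref{thm:ex}(a), Theorem \ref{thm:reg}.
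\end{enumerate}

\section{Penalized empirical Fr\'echet mean}\label{sec:mean}

\begin{assumption}\label{A}
The space $\Y=E(\M)$ is as in Example \ref{had} and is separable. There are $q\ge2$, $M\ge1$ and a lattice norm $\tn{\cdot}$ on $E$ such that, for all $x,x'\in E$,
\begin{equation}\label{conc}
\|x\|\le\tn{x}\le M\|x\|,\qquad
\tn{x}^q+\tn{x'}^q\le\tn{(|x|^q+|x'|^q)^{1/q}}^q .
\end{equation}
\end{assumption}

The existence of such a norm is called $q$-concavity of $E$. For $L_{p_1}(L_{p_2})$, Minkowski's inequality gives \eqref{conc} with the original norm, $M=1$ and any $q\ge\max\{p_1,p_2,2\}$. In general, a separable Banach lattice $\Y$ of finite cotype is isometric to a function lattice, and it satisfies Assumption \ref{A}, with $\M=\R$, for every $q>q(\Y)$. See \cite[Theorems 1.b.14 and 1.f.7, Proposition 1.d.8]{LT}.

\paragraph{Algorithm 1.} As in \cite{GHL}, the data are split into prototypes $Y'_0,Y'_1,\dots,Y'_n$ and a learning sample $Y_1,\dots,Y_n$, with $n\ge3$. The prototypes determine an envelope function and a scale,
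\[
u=\max_{1\le i\le n}d(Y'_0,Y'_i),\qquad
\sigma=\Big(\frac1n\sum_{i=1}^n\rho(Y'_0,Y'_i)^\alpha\Big)^{1/\alpha},
\]
and with them the convex set of candidates
\[
\Y_n=\{y\in\Y:\ d(Y'_0,y)\le u,\ \ \rho(Y'_0,y)\le2\sigma\}.
\]
Put
\[
\theta=\frac1{q\ln n},\qquad
\lambda=M\Big(\frac{\ln n}{n}\Big)^{1/q},\qquad
\Psi(y)=\bigg(\frac{\tn{d(Y'_0,y)^{1+\theta}\,u^{-\theta}}}{M\sigma}\bigg)^{q},
\]
where the function inside the norm is $0$ on $\{u=0\}$. The estimate is
\begin{equation}\label{est}
\bar m_n=\argmin_{y\in\Y_n}\Big\{\frac1n\sum_{i=1}^n\rho(Y_i,y)^\alpha+\lambda\sigma^\alpha\Psi(y)\Big\}.
\end{equation}
If $\sigma=0$, then $\bar m_n=Y'_0$. The minimizer exists and is unique. The algorithm needs $q$, $M$ and $\tn{\cdot}$, which depend only on the space. For real valued data recorded at finitely many points, \eqref{est} is a finite-dimensional convex program.

\begin{theorem}\label{thm:mean}
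Suppose that Assumption \ref{A} holds and that $1\le\alpha\le q$. Then, for every distribution with $R^*<\infty$ and every $n\ge3$,
\[
\EXP R(\bar m_n)\le\Big(1+CM\Big(\frac{\ln n}{n}\Big)^{1/q}\Big)R^*,
\]
where $C$ depends only on $q$.
\end{theorem}

Two facts are behind this bound. First, little is lost by cutting a function at the envelope $u$, because at each argument at most one observation is the strict record. Second, the norm of $u$ is at most $n\sigma$, and this factor $n$ plays the role of a dimension. The exponent $1+\theta$ then comes from the device of Nemirovski and Yudin \cite{NY}, who replace the $\ell_1^K$ norm by the $\ell_{1+1/\ln K}$ norm. We implement it by the convexification of a lattice norm \cite{FJ}, taken relative to $u$. The passage from a uniformly convex penalty to a risk bound is the stability argument of \cite{BE,SSSS}.

The lower bounds hold for all norms.

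\begin{theorem}\label{thm:lower}
Let $\Y\ne\{0\}$ be a separable Banach space and let $\alpha\ge1$. For all $n\ge1$:
\begin{enumerate}
\item[(a)] if $q(\Y)=\infty$, then $\Lambda_n(\Y)=2^\alpha$;
\item[(b)] if $2<q(\Y)<\infty$, then $\Lambda_n(\Y)\ge1+c\,n^{-1/(q(\Y)-2)}$, where $c>0$ depends only on $q(\Y)$;
\item[(c)] if $\alpha=1$, then $\Lambda_n(\Y)\ge1+1/(8\sqrt n)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:mean} and \ref{thm:lower}(a) give the characterization.

\begin{corollary}\label{cor}
Let $\Y$ be a separable Banach lattice and let $\alpha\ge1$. If $\Y$ has finite cotype, then
\[
\Lambda_n(\Y)=1+O\big((\ln n/n)^{1/q}\big)
\]
for every $q>q(\Y)$ with $q\ge\alpha$. Otherwise $\Lambda_n(\Y)=2^\alpha$ for every $n$.
\end{corollary}

For the median in a lattice of cotype index $q<\infty$, the sample size needed for relative error $\varepsilon$ therefore lies between $c\,\varepsilon^{-\max\{2,q-2\}}$ and $\varepsilon^{-q-o(1)}$. We do not determine the exact exponent for each individual norm. The next theorem shows that Theorem \ref{thm:mean} is best possible under its assumptions. For a matrix $y$ with rows $y_l\in\ell_1$, $l\in\N$, put
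\begin{equation}\label{Eq}
\tn{y}=\Big(\sum_l\|y_l\|_1^q\Big)^{1/q},\qquad
\|y\|=\max\Big\{\sup_l\|y_l\|_1,\ \frac{\tn y}4\Big\}.
\end{equation}
Let $E_q$ be the space $\ell_q(\ell_1)$ with the norm $\|\cdot\|$. It satisfies Assumption \ref{A} with $M=4$.

\begin{theorem}\label{thm:ex}
\begin{enumerate}
\item[(a)] Let $q\ge2$ and $1\le\alpha\le q$. Then $\Lambda_n(E_q)-1$ is of exact order $(\ln n/n)^{1/q}$ as $n\to\infty$.
\item[(b)] There is an equivalent norm on $\ell_1$, which is not a lattice norm, such that $\Lambda_n=2^\alpha$ for all $n\ge1$ and $\alpha\ge1$.
\item[(c)] Let $\alpha=1$. There are an equivalent lattice norm on $\ell_1$ and a sequence of uniformly bounded distributions such that, for $n$ observations from the $n$-th distribution, the empirical Fr\'echet median $\argmin_y\sum_{i}\|Y_i-y\|$ is unique and has risk at least $(6/5-o(1))R^*$, with probability tending to $1$.
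\end{enumerate}
\end{theorem}

By (b), the property $\Lambda_n\to1$ is not preserved by isomorphisms, so neither cotype nor any other isomorphic invariant characterizes it among all Banach spaces. In the space of (c), Algorithm 1 has relative excess risk $O(\sqrt{\ln n/n})$. That example adapts to lattice norms the constructions of \cite{SSSS,feldman} for general convex losses.

\section{Fr\'echet regression estimate}\label{sec:reg}

We now observe i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and $k$ further independent copies $X'_1,\dots,X'_k$ of $X$. As in the {\sc Proto-NN} rule of Gy\"orfi and Weiss \cite{GW} and in \cite{GHL}, let $A_1,\dots,A_k$ be the Voronoi cells of the nuclei $X'_1,\dots,X'_k$. Ties are broken by indices, and they may have positive probability.

\paragraph{Algorithm 2.} Let $n_j$ be the number of $X_i$ in $A_j$. If $n_j\ge7$, apply Algorithm 1 to the responses of this cell, using $2\lfloor(n_j-1)/2\rfloor+1$ of them, and let $m_n$ be equal to the result on $A_j$. Otherwise, let $m_n=o$ on $A_j$.

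\medskip
For rates we need smoothness. Let $\mu_x$ be the conditional distribution of $Y$ given $X=x$, and let $W_1$ be the Wasserstein distance of order one on $\Y$. For an integer $D\ge1$ and $0<\beta\le1$ with $\beta<D$, let $\mathcal H(\beta,D)$ be the class of distributions such that $X\in[0,1]^D$, $\rho(Y,o)\le1$, and
\[
W_1(\mu_x,\mu_{x'})\le|x-x'|^\beta
\]
for all $x,x'$ in a set of probability one. The marginal distribution of $X$ is arbitrary.

\begin{theorem}\label{thm:reg}
Suppose that Assumption \ref{A} holds and that $1\le\alpha\le q$.
\begin{enumerate}
\item[(a)] Let $\X$ be any separable metric space. If $k=k_n\to\infty$ and $k_n/n\to0$, then $\EXP R(m_n)\to R^*$ for every distribution with $\EXP\rho(Y,o)^\alpha<\infty$.
\item[(b)] Let $n\ge3$ and $k=\lceil(n/\ln n)^{D/(q\beta+D)}\rceil$. Then, for every distribution in $\mathcal H(\beta,D)$,
\[
\EXP R(m_n)-R^*\le CM\Big(\frac{\ln n}n\Big)^{\beta/(q\beta+D)} .
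\]
\item[(c)] If $\Y=E_q$ and $n$ is large enough, then every estimate has expected excess risk at least $c\,(\ln n/n)^{\beta/(q\beta+D)}$ for some distribution in $\mathcal H(\beta,D)$.
\end{enumerate}
The constants $C,c>0$ depend only on $q$, $\beta$ and $D$.
\end{theorem}

In contrast to \cite{GHL}, the convergence in (a) is in expectation rather than almost sure. On the other hand, the loss is unbounded and nothing is assumed about the location of the conditional Fr\'echet mean.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:mean}}

In this proof, $c$ and $C$ are positive constants that depend only on $q$. Let $[y,y']_t$, $0\le t\le1$, be the pointwise geodesic from $y$ to $y'$. We use three properties of Hadamard spaces \cite[Chapters II.1 and II.2]{BH}, all obvious for $\M=\R$.
\begin{enumerate}
\item[(H1)] The distance to a fixed point is convex along geodesics. Hence $t\mapsto\rho(z,[y,y']_t)^\alpha$ is convex for each $z\in\Y$.
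\item[(H2)] The radial retraction onto a closed ball is $1$-Lipschitz.
\item[(H3)] For three points $z,y,y'$ of $\M$, choose $v,v'\in\R^2$ with $|v|=d(z,y)$, $|v'|=d(z,y')$ and $|v-v'|=d(y,y')$. Then $d(z,[y,y']_{1/2})\le|v+v'|/2$.
\end{enumerate}
By (H1), $\Y_n$ contains the geodesics between its points. It is also complete. Indeed, if $\sum_j\rho(y_j,y_{j+1})<\infty$, then $\sum_jd(y_j,y_{j+1})$ belongs to $E$, so $y_j$ converges a.e.\ and in $\rho$. Put
\[
p=1+\theta\le\frac32,\qquad r=pq=q+\frac1{\ln n}\le q+1 .
\]

\begin{lemma}\label{lem}
Let $\sigma>0$. On $\Y_n$, the function $\Psi$ is continuous, $0\le\Psi\le2^q$, and
\begin{equation}\label{uc}
\Psi([y,y']_{1/2})\le\frac{\Psi(y)+\Psi(y')}2-\frac c{\ln n}\Big(\frac{\rho(y,y')}{M\sigma}\Big)^r .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le x\le2u$, write $H(x)=x^pu^{-\theta}\in E$. If $0\le x,x'\le u$, then $H(x)\le x$ and $|H(x)-H(x')|\le p|x-x'|$. This gives the first two claims.

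Let $v,v'\in\R^2$ and $s=\max\{|v|,|v'|\}>0$. On the punctured disc of radius $s$, the Hessian of $|\cdot|^p$ is at least $\theta s^{p-2}$ times the identity, and its gradient is absolutely continuous along segments. So the numbers $a=(|v|^p+|v'|^p)/2$ and $b=|(v+v')/2|^p$ satisfy
\[
a-b\ge\frac\theta8\,s^{p-2}|v-v'|^2 .
\]
As $a\ge s^p/2$, $s\ge|v-v'|/2$ and $r\ge2$, it follows that
\[
a^q-b^q\ge a^{q-1}(a-b)\ge c\,\theta s^{r-2}|v-v'|^2\ge c\,\theta|v-v'|^{r}.
\]
Apply this pointwise to the vectors of (H3), with $z=Y'_0$, after dividing them by $u$. With
\[
h=\tfrac12\big(H(d(Y'_0,y))+H(d(Y'_0,y'))\big),\qquad h_0=H\big(d(Y'_0,[y,y']_{1/2})\big),\qquad x=d(y,y'),
\]
one gets $h^q\ge h_0^q+c\,\theta H(x)^q$. By \eqref{conc} and the convexity of $\tn{\cdot}^q$,
\begin{equation}\label{mid}
\frac{\Psi(y)+\Psi(y')}2\ge\frac{\tn h^q}{(M\sigma)^q}\ge\Psi([y,y']_{1/2})+c\,\theta\Big(\frac{\tn{H(x)}}{M\sigma}\Big)^q .
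\end{equation}
We may assume $x\ne0$. For every $\tau>0$ we have $x\le\tau u+\tau^{-\theta}H(x)$. The choice $\tau=\tn x/(2\tn u)$ gives
\[
\tn{H(x)}\ge2^{-p}\,\tn x^p\,\tn u^{-\theta}.
\]
Finally, $\tn u\le M\sum_{i=1}^n\rho(Y'_0,Y'_i)\le Mn\sigma$ and $n^{\theta q}=e$. Therefore
\[
\Big(\frac{\tn{H(x)}}{M\sigma}\Big)^q\ge\frac{2^{-r}}e\Big(\frac{\|x\|}{M\sigma}\Big)^r,
\]
and \eqref{uc} follows from \eqref{mid}.
\end{proof}

By \eqref{uc} and (H1), every minimizing sequence in \eqref{est} is a Cauchy sequence. Thus $\bar m_n$ exists and is unique. It is measurable, being the limit of approximate minimizers chosen from a countable dense subset of $\Y_n$. Such a subset is obtained from one of $\Y$ by the shrinking and retraction maps defined below, which depend continuously on the prototypes.

We split the excess risk as
\[
R(\bar m_n)-R^*=\Big(R(\bar m_n)-\inf_{y\in\Y_n}R(y)\Big)+\Big(\inf_{y\in\Y_n}R(y)-R^*\Big).
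\]

\subsection*{Controlling the estimation error}

Condition on the prototypes. If $\sigma=0$, the estimation error is zero, so let $\sigma>0$. Add an independent observation $Y_{n+1}$ and put
\[
f_i(y)=\rho(Y_i,y)^\alpha,\qquad\Delta_i=\rho(Y_i,Y'_0)+2\sigma,\qquad
J=\frac1n\sum_{i=1}^{n+1}f_i+\lambda\sigma^\alpha\Psi .
\]
On $\Y_n$, the function $f_i$ is at most $\Delta_i^\alpha$ and is Lipschitz with constant $\alpha\Delta_i^{\alpha-1}$. Let $w$ minimize $J$ and let $w_i$ minimize $J-f_i/n$ over $\Y_n$. Thus $w_{n+1}=\bar m_n$. Write $\delta_i=\rho(w_i,w)$.

The inequality $J(w)\le J([w,w_i]_{1/2})$, together with \eqref{uc}, gives the first step of
\[
\frac{2c\lambda\sigma^\alpha}{\ln n}\Big(\frac{\delta_i}{M\sigma}\Big)^r
\le J(w_i)-J(w)\le\frac{f_i(w_i)-f_i(w)}n\le\frac{\alpha\Delta_i^{\alpha-1}\delta_i}n .
\]
The second step is the optimality of $w_i$. With $\varepsilon=\ln n/n$ and $\lambda=M\varepsilon^{1/q}$, we obtain
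\[
\Big(\frac{\delta_i}{M\sigma}\Big)^{r-1}\le C\Big(\frac{\Delta_i}\sigma\Big)^{\alpha-1}\varepsilon^{(q-1)/q},
\]
and hence
\[
f_i(w_i)-f_i(w)\le CM\sigma^\alpha\Big(\frac{\Delta_i}\sigma\Big)^{\frac{(\alpha-1)r}{r-1}}\varepsilon^{\frac{q-1}{q(r-1)}} .
\]
Here $\Delta_i\ge\sigma$, and the first exponent is at most $\alpha$ because $\alpha\le r$. The second exponent is at least $1/q-1/\ln n$, and $\varepsilon^{-1/\ln n}\le e$. Consequently,
\[
f_i(w_i)-f_i(w)\le C\lambda\Delta_i^\alpha .
\]
For any $y\in\Y_n$, the inequality $J(w)\le J(y)$ and the bound $\Psi\le2^q$ now give
\[
\sum_{i=1}^{n+1}f_i(w_i)\le\sum_{i=1}^{n+1}f_i(y)+C\lambda\sum_{i=1}^{n+1}\Delta_i^\alpha .
\]
Each term on the left has the same conditional expectation as $R(\bar m_n)$. Also, \eqref{two} was obtained from the bound $\EXP\rho(Y_1,Y'_0)^\alpha\le2^\alpha R^*$, which likewise gives $\EXP\sigma^\alpha\le2^\alpha R^*$. So $\EXP\Delta_1^\alpha\le6^\alpha R^*$ by Minkowski's inequality, and
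\begin{equation}\label{esterr}
\EXP\Big\{R(\bar m_n)-\inf_{y\in\Y_n}R(y)\Big\}\le C\lambda R^* .
\end{equation}

\subsection*{Controlling the approximation error}

Fix $y\in\Y$, and write $y_t=[Y'_0,y]_t$ and $L=\rho(Y'_0,y)$. Then $\EXP L^\alpha=R(y)$. Add an independent prototype $Y'_{n+1}$ and let $F=\{1,\dots,n+1\}$. For nonempty $I\subset F$, define
\[
u_I=\max_{i\in I}d(Y'_0,Y'_i),\qquad
\sigma_I=\Big(\frac1n\sum_{i\in I}\rho(Y'_0,Y'_i)^\alpha\Big)^{1/\alpha},\qquad
t_I=\min\Big\{1,\frac{2\sigma_I}L\Big\},
\]
with $t_I=1$ if $L=0$. Let $T_I$ be the pointwise radial retraction onto the ball with center $Y'_0$ and radius $u_I$. Put $z_I=T_I(y_{t_I})$. For $I=\{1,\dots,n\}$, this point belongs to $\Y_n$.

We first show that $z_F$ fits $Y'_1,\dots,Y'_{n+1}$ at least as well as $y$ does. The function
\[
\varphi(t)=\frac1{n+1}\sum_{i\in F}\rho(Y'_i,y_t)^\alpha
\]
is convex, and $\varphi(0)\le\sigma_F^\alpha$. If $0<t_F<1$, then $\rho(Y'_0,y_{t_F})=2\sigma_F$. Minkowski's inequality then gives $\varphi(t_F)\ge\sigma_F^\alpha\ge\varphi(0)$, and convexity gives $\varphi(t_F)\le\varphi(1)$. The last inequality also holds if $t_F=1$, and if $t_F=0$, in which case $\varphi(0)=0$. Moreover, $T_F$ fixes each $Y'_i$, so by (H2) it does not increase the distances to them. By exchangeability,
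\begin{equation}\label{fit}
\EXP\rho(Y'_{n+1},z_F)^\alpha\le\EXP\varphi(1)=R(y).
\end{equation}

Next we remove one prototype. Write $F_i=F\setminus\{i\}$ and
\[
x_i=d\big(T_F(y_{t_F}),T_{F_i}(y_{t_F})\big)\in E .
\]
By (H2),
\begin{equation}\label{loo}
\rho(z_F,z_{F_i})\le\|x_i\|+(t_F-t_{F_i})L .
\end{equation}
The second term is at most $2(\sigma_F-\sigma_{F_i})\le2n^{-1/\alpha}\rho(Y'_0,Y'_i)$. As for the first, $x_i\le d(Y'_0,y)$, and $x_i$ vanishes outside the set $\{d(Y'_0,Y'_i)>u_{F_i}\}$. These sets are disjoint. Hence \eqref{conc} implies
\[
\sum_{i\in F}\|x_i\|^q\le\tn{\big(\textstyle\sum_{i\in F}x_i^q\big)^{1/q}}^q\le M^qL^q .
\]
Since $\alpha\le q$, the average of $\|x_i\|^\alpha$ over $F$ is at most $(Mn^{-1/q}L)^\alpha$. Exchangeability and \eqref{loo} yield
\[
\big(\EXP\rho(z_F,z_{F_{n+1}})^\alpha\big)^{1/\alpha}
\le\big(Mn^{-1/q}+4n^{-1/\alpha}\big)R(y)^{1/\alpha}\le5\lambda R(y)^{1/\alpha}.
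\]
The point $z_{F_{n+1}}$ lies in $\Y_n$ and is independent of $Y'_{n+1}$. Combining the last display with \eqref{fit}, and taking the infimum over $y$, we get
\begin{equation}\label{apperr}
\EXP\inf_{z\in\Y_n}R(z)\le(1+5\lambda)^\alpha R^* .
\end{equation}

If $\lambda\le1$, the theorem follows from \eqref{esterr} and \eqref{apperr}. If $\lambda>1$, it follows from $\EXP R(\bar m_n)\le\EXP\Delta_1^\alpha\le6^\alpha R^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

In all lower bounds, we draw the distribution at random from a finite family. Some member of the family has expected risk at least as large as the average.

Let $q=q(\Y)>2$. By the Maurey--Pisier theorem \cite{MP}, for every $K$ and $\eta>0$ there are $e_1,\dots,e_K\in\Y$ with
\[
\|v\|_q\le\Big\|\sum_lv_le_l\Big\|\le(1+\eta)\|v\|_q\qquad(v\in\R^K).
\]
This includes $q=\infty$. Draw $b$ uniformly from $\{-1,1\}^K$. Given $b$, let $Y=b_le_l$ with $l$ uniform on $\{1,\dots,K\}$. If the index $l$ does not occur in the sample, then $b_l$ is uniform given the sample, and
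\[
\tfrac12\big(\|e_l-y\|^\alpha+\|e_l+y\|^\alpha\big)\ge\|e_l\|^\alpha\ge1\qquad\text{for all }y\in\Y .
\]
Thus every estimate has average risk at least $1-n/K$.

(a) If $q=\infty$, the point $\frac12\sum_lb_le_l$ shows that $R^*\le(1+\eta)^\alpha2^{-\alpha}$. Let $\eta\to0$ and $K\to\infty$, and use \eqref{two}.

(b) Put $t=(2K)^{-1/(q-1)}$. Then $(1-t)^q+(K-1)t^q\le1-t/2$, so the point $t\sum_lb_le_l$ shows that $R^*\le(1+\eta)^\alpha(1-t/(2q))$. For $K=\lceil(8qn)^{(q-1)/(q-2)}\rceil$ we have $n/K\le t/(4q)$. Letting $\eta\to0$ gives $\Lambda_n\ge1+t/(4q)$, which is the claim.

(c) Let $\|e\|=1$ and $\delta=1/(4\sqrt n)$. Draw a uniform sign $b$, and let $Y=\pm e$ with $\PROB\{Y=be\}=(1+\delta)/2$. Then $R^*\le1-\delta$. If $\bar b$ is the posterior mean of $b$, the triangle inequality shows that every point has posterior risk at least $1-\delta|\bar b|$. The quantity $\EXP|\bar b|$ is the total variation distance between the two laws of the sample. By Pinsker's inequality it is at most $\delta\sqrt{2n}\le1/2$. Hence $\Lambda_n\ge(1-\delta/2)/(1-\delta)\ge1+\delta/2$. \hfill$\square$

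\subsection{Proof of Theorem \ref{thm:ex}}

Parts (a) and (b) use the following experiment. An index $J$ is drawn uniformly from $\{1,\dots,N\}$. Given $J$, one observes $m$ independent copies of a vector $a$ that is uniform on $\{a\in\{-1,1\}^N:a_J=1\}$. Let $\mathcal C$ be the set of coordinates at which all observed vectors equal $1$. The posterior law of $J$ is uniform on $\mathcal C$, and $|\mathcal C|-1$ is binomial with parameters $N-1$ and $2^{-m}$. Thus, for a fresh vector $a$ and every $x\in\ell_1$,
\begin{equation}\label{hidden}
\EXP\{\ip ax\mid\text{observations}\}\le\frac{\|x\|_1}{|\mathcal C|},\qquad
\EXP\frac1{|\mathcal C|}\le\frac{2^m}N .
\end{equation}
Here and below, $a$ is extended by zeros, and $\ip ax=\sum_ja_jx_j$.

\paragraph{Part (a).} The upper bound is Theorem \ref{thm:mean}. We prove the lower bound with an additional discrete predictor, which is needed for Theorem \ref{thm:reg}.

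Let $N\ge4$ and $K=\lceil N^q\rceil$, and let $X$ be uniform on a set of $G$ points. For each of these points $x$ and each $l\le K$, draw an independent uniform index $J_{x,l}\in\{1,\dots,N\}$. Given $X=x$, choose a row $l\le K$ uniformly, and choose $a$ as above with $J=J_{x,l}$. Let $Y\in E_q$ be the matrix with $a/N$ in row $l$ and zeros elsewhere. Then $\|Y\|=\tn Y=1$.

\begin{lemma}\label{lem2}
If $N$ is larger than a constant depending on $q$, and $n\le\frac12GK\ln N$, then every estimate has average excess risk at least $1/(2N)$.
\end{lemma}

\begin{proof}
Let $m^*(x)$ have the entry $1/N$ at the positions $(l,J_{x,l})$, $l\le K$, and zeros elsewhere. Then $\tn{m^*(x)}\le2$, so $\tn{Y-m^*(X)}/4\le3/4$. One row of $Y-m^*(X)$ has $\ell_1$ norm $1-1/N$, and the others have norm at most $1/N$. By \eqref{Eq}, $\|Y-m^*(X)\|=1-1/N$. Hence $R^*\le1-1/N$.

Now condition on the sample and on $X=x$, and let $y$ be the value of the estimate at $x$. The indices $J_{x,l}$ remain independent given the sample. Let $\mathcal C_l$ be the set $\mathcal C$ formed from the observations with predictor $x$ and row $l$. If $\|y\|\ge2$, then $\|Y-y\|\ge1$. Otherwise $\tn y\le8$, and we use
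\[
\|Y-y\|\ge\|a/N-y_l\|_1\ge1-\ip a{y_l}.
\]
Let $q'=q/(q-1)\le2$. By \eqref{hidden} and H\"older's inequality, the conditional mean of $\ip a{y_l}$ is at most
\[
\frac1K\sum_{l\le K}\frac{\|y_l\|_1}{|\mathcal C_l|}
\le K^{-1/q}\,\tn y\Big(\frac1K\sum_{l\le K}|\mathcal C_l|^{-q'}\Big)^{1/q'}
\le\frac8N\Big(\frac1K\sum_{l\le K}\frac1{|\mathcal C_l|}\Big)^{1/2}.
\]
The number $m$ of observations with given $x$ and $l$ is binomial with parameters $n$ and $1/(GK)$. So $\EXP2^m\le e^{n/(GK)}\le\sqrt N$, and $\EXP|\mathcal C_l|^{-1}\le N^{-1/2}$ by \eqref{hidden}. By Jensen's inequality, the average of $\|Y-y\|$ is at least $1-8N^{-5/4}$. The average risk is therefore at least $1-8\alpha N^{-5/4}$, which exceeds $1-1/(2N)$ for large $N$.
\end{proof}

Take $G=1$ and $N=\lceil C(n/\ln n)^{1/q}\rceil$. If $C=C(q)$ is large enough, then the lemma applies for all large $n$. As $0<R^*\le1$, we get $\Lambda_n(E_q)\ge1+1/(2N)$.

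\paragraph{Part (b).} Let $\mathcal A=\bigcup_N\{-1,1\}^N$, and identify $\ell_1$ with $\ell_1(\N)\times\ell_1(\mathcal A)$. Put
\[
\|(x,z)\|=\max\Big\{\sup_{a\in\mathcal A}|z_a+\ip ax|,\ \frac{\|x\|_1+\|z\|_1}3\Big\}.
\]
This norm lies between one third of the $\ell_1$ norm and the $\ell_1$ norm. Let $Y=(0,e_a)$, where $e_a$ is a unit coordinate vector and $a$ comes from the experiment above. Then $\|Y\|=1$ and $\|Y-(e_J/2,0)\|=1/2$, so $R^*\le2^{-\alpha}$.

Let $y=(x,z)$ be the estimate. If $\|y\|\ge2$, then $\|Y-y\|\ge1$. Otherwise $\|x\|_1+\|z\|_1\le6$, and $\|Y-y\|\ge1-z_a-\ip ax$. Each value of $a$ has conditional probability at most $2^{1-N}$. By \eqref{hidden}, the average of $\|Y-y\|$ is at least $1-6\cdot2^{1-N}-6\cdot2^n/N$. Letting $N\to\infty$ and using Jensen's inequality gives $\Lambda_n\ge2^\alpha$. Equality follows from \eqref{two}.

\paragraph{Part (c).} Fix $n\ge8$ and let $B=\{1,\dots,n^3\}$. On a finite probability space, take independent random signs $v_S$, indexed by the subsets $S\subset B$ of size $n$. In this part, $\ip hw$ denotes the expectation of $hw$ on that space, and $L_1$ is its $L_1$ space. For $b\in B$, put
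\[
V_b=\operatorname{conv}\{v_S:b\in S\},\qquad \chi_b(h)=\max_{v\in V_b}\ip hv .
\]
By duality, the $L_1$ distance from $w$ to $V_b$ is
\[
g_b(w)=\max_{|h|\le1}\{\ip hw-\chi_b(h)\}.
\]
The choices $h=\pm1$ show that $g_b(w)\ge|\ip1w|$. On $F_n=L_1\times\ell_1(B\times\{-1,1\})$ define
\[
\|(x,z)\|=\|z\|_1+\max_{b\in B,\ s=\pm1,\ |h|\le1}\Big\{\ip{1-sh}{|x|}+\big(3+s\ip h1-\chi_b(h)\big)|z_{b,s}|\Big\}.
\]
The coefficient of $|z_{b,s}|$ lies in $[1,5]$, and $0\le1-sh\le2$. So this is a lattice norm, and it lies between $\|x\|_1+\|z\|_1$ and six times this quantity.

Let $Y=(s\cdot1,e_{b,s})$, with $(b,s)$ uniform on $B\times\{-1,1\}$. We have $|s-w|\ge1-sw$ and
\[
\ip{1-sh}{1-sw}+3+s\ip h1-\chi_b(h)=4-s\ip1w+\ip hw-\chi_b(h).
\]
It follows that
\begin{equation}\label{erm}
\|Y-(w,z)\|\ge5+\big[g_b(w)-s\ip1w\big]+\|z\|_1-7|z_{b,s}| ,
\end{equation}
and the bracket is nonnegative. Equality holds if $z=0$ and $|w|\le1$, because the indices other than $(b,s)$ then contribute at most $4$ to the maximum.

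With probability tending to $1$, the observed values $b_1,\dots,b_n$ are distinct and both signs $s$ occur. On this event, let $S=\{b_1,\dots,b_n\}$. By \eqref{erm},
\[
\sum_{i=1}^n\|Y_i-(w,z)\|\ge5n+(n-7)\|z\|_1+\sum_{i=1}^n\big[g_{b_i}(w)-s_i\ip1w\big],
\]
and the value $5n$ is attained at $(v_S,0)$. At any minimizer, $z=0$ and all brackets vanish. Since both signs occur, this forces $\ip1w=0$, and then $w\in\bigcap_iV_{b_i}$. The functions $v_{S'}$ are linearly independent, so $w=v_S$. The empirical Fr\'echet median is therefore unique.

For $b\notin S$, the choice $h=v_S$ gives $g_b(v_S)\ge1$. Hence $R((v_S,0))\ge6-n^{-2}$. On the other hand, $V_b$ contains the average of $\binom{n^3-1}{n-1}$ independent signs, so $R^*\le R(0)=5+o(1)$.

Finally, take the $\ell_1$ sum of the spaces $F_n$, $n\ge8$. After rescaling the coordinates, it is $\ell_1$ with an equivalent lattice norm. For data in $F_n$, a component outside $F_n$ adds its norm to every loss, so the minimizers and $R^*$ are unchanged. \hfill$\square$

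\subsection{Proof of Theorem \ref{thm:reg}}

Let $\mu$ be the distribution of $X$, and let $X'_{(1)}(x)$ be the nucleus of the cell containing $x$. Given the nuclei, put
\[
R_j^*=\inf_{y\in\Y}\EXP\{\rho(Y,y)^\alpha\mid X\in A_j\},\qquad
\widetilde R_k=\sum_{j=1}^k\mu(A_j)R_j^* ,
\]
ignoring cells of measure zero. Thus $\widetilde R_k$ is the infimum of the risk over the functions that are constant on the cells.

\subsection*{Controlling the estimation error $\EXP R(m_n)-\EXP\widetilde R_k$}

Condition on the nuclei and on the cell of each $X_i$. The responses in $A_j$ are then i.i.d., with the law of $Y$ given $X\in A_j$. Put
\[
s_j=\EXP\{\rho(Y,o)^\alpha\mid X\in A_j\}\ge R_j^*,\qquad
\delta(m)=\Big(\frac{\ln(m+3)}{m+1}\Big)^{1/q}.
\]
The expected excess of the risk in $A_j$ over $R_j^*$ is at most $CM\delta(n_j)s_j$. This follows from Theorem \ref{thm:mean} if $n_j\ge7$, and it is trivial otherwise. Let $n(X)$ be the number of sample points in the cell of $X$. Summing over the cells gives
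\begin{equation}\label{cell}
\EXP R(m_n)-\EXP\widetilde R_k\le CM\,\EXP\{\rho(Y,o)^\alpha\delta(n(X))\}.
\end{equation}
Given the nuclei, $n_j$ is binomial and $\EXP\{1/(n_j+1)\}\le1/((n+1)\mu(A_j))$. Hence
\[
\EXP\frac1{n(X)+1}\le\frac k{n+1}.
\]
In (a), this shows that $n(X)\to\infty$ in probability. As $\delta$ is bounded and tends to zero, the right side of \eqref{cell} tends to zero. In (b), Jensen's inequality bounds it by $CM(k\ln n/n)^{1/q}$.

\subsection*{Controlling the approximation error $\EXP\widetilde R_k-R^*$}

For (a), let $m$ have finite risk. Take a dense sequence in $\Y$ that starts with $o$, and replace $m(x)$ by the nearest of its first terms. By dominated convergence, the risks of these functions tend to $R(m)$. So it suffices to show that $\limsup_k\EXP\widetilde R_k\le R(m)$ when $m$ has finitely many values $y_1,\dots,y_I$.

Fix $\eta>0$. Choose closed sets $B_i\subset\{m=y_i\}$ whose union $B$ has measure at least $1-\eta$. Let $g(x)=y_i$, where $B_i$ is the nonempty set nearest to $x$, with ties broken by indices. Then $g=m$ on $B$, and $g$ is constant in a neighborhood of each point of $B$. By the Cover--Hart lemma \cite{CH}, $X'_{(1)}(X)\to X$ a.s.\ as $k\to\infty$. The function $g\circ X'_{(1)}$ is constant on the cells, so dominated convergence gives
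\[
\limsup_k\EXP\widetilde R_k\le R(m)+\EXP\Big\{\mathbb I_{\{X\notin B\}}\max_i\rho(Y,y_i)^\alpha\Big\}.
\]
The last term tends to zero with $\eta$. This proves (a).

For (b), write $Q(x,y)=\int\rho(z,y)^\alpha\mu_x(dz)$. A point $y$ with $\rho(o,y)>2$ satisfies $Q(x,y)\ge1\ge Q(x,o)$, so such points can be ignored. For the other points, the function $z\mapsto\rho(z,y)^\alpha$ is $\alpha3^{\alpha-1}$-Lipschitz on the unit ball around $o$. Hence $|Q(x,y)-Q(x',y)|\le C|x-x'|^\beta$. Using on $A_j$ an approximate minimizer of $Q(X'_j,\cdot)$, we obtain
\[
\EXP\widetilde R_k-R^*\le2C\,\EXP|X-X'_{(1)}(X)|^\beta .
\]
For $0<t\le\sqrt D$, partition $[0,1]^D$ into at most $Ct^{-D}$ sets $U$ of diameter at most $t$. Then
\[
\PROB\{|X-X'_{(1)}(X)|>t\}\le\sum_U\mu(U)(1-\mu(U))^k\le\frac{C}{kt^D}.
\]
Since $\beta<D$, integration gives $\EXP|X-X'_{(1)}(X)|^\beta\le Ck^{-\beta/D}$. The total excess risk is thus at most $CM(k\ln n/n)^{1/q}+Ck^{-\beta/D}$, and the choice of $k$ proves (b).

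\subsection*{The lower bound}

Use the distributions of Lemma \ref{lem2}, with $X$ uniform on the grid $\{1/h,2/h,\dots,1\}^D$, where $h=\lfloor(N/2)^{1/\beta}\rfloor$. Thus $G=h^D$.

The vector $a$ can be produced from a uniform sign vector by setting one coordinate to $1$. This moves $Y$ by $2/N$ with probability $1/2$. So, for distinct grid points,
\[
W_1(\mu_x,\mu_{x'})\le\frac2N\le h^{-\beta}\le|x-x'|^\beta ,
\]
and the distributions belong to $\mathcal H(\beta,D)$. Moreover, $GK\ge cN^{q+D/\beta}$. The condition $n\le\frac12GK\ln N$ therefore holds for all large $n$ if
\[
N=\big\lceil C(n/\ln n)^{\beta/(q\beta+D)}\big\rceil
\]
with $C$ large enough. Additional copies of $X$ carry no information on the indices $J_{x,l}$. Lemma \ref{lem2} now gives (c). \hfill$\square$

\end{document}
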